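# A Sharp Degree Threshold for the Estimation–Regret Trade-off Under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online experiment on a network observes $N$ outcomes per round, so a larger network might be expected to ease the conflict between estimation and regret. In the MAB-N framework of Zhang and Wang, with $M$ exposure arms, the known bounds on $\sqrt{\text{regret}}\times\text{error}$ are $\Omega(\sqrt{M/N})$ and $\tilde O(\sqrt M)$. We show that the maximum degree decides whether the factor $N^{-1/2}$ can be guaranteed. We consider binary treatments, fractional-threshold exposure mappings and bounded total spillover, and we determine the critical degree for every threshold and every number of clusters. It is 3, 4, 5 or 6. Below it, $O(\sqrt{M/N})$ is attained on every network in polynomial time. At it, there are networks on which every learner suffers $\sqrt M$, up to powers of $\log M$, for exponentially many rounds. The same degree is a computational threshold: unless NP = RP, no efficient learner guarantees vanishing error or sublinear regret there, even without interference or noise.

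## 1 Introduction

Under network interference, one unit's treatment can change the outcomes of others. A sequential experiment on such a network has two aims: to estimate treatment effects, and to limit the welfare lost on inferior treatments. There are too many joint assignments to try them all.

Zhang and Wang (2024) address this with the MAB-N framework. The learner selects an *exposure* for every unit and then draws an assignment that produces those exposures, by default uniformly. With $M$ exposure arms, their algorithm UCB-TSN has regret $\mathcal R$ and estimation error $e$ satisfying $\sqrt{\mathcal R}\,e=\tilde O(\sqrt M)$. This is optimal when the number of units $N$ is a constant.

Once $N$ grows, two questions remain. First, their lower-bound argument gives only $\sqrt{M/N}$, which they match when each arm corresponds to a single assignment. Can the upper bound gain this factor $\sqrt N$ in general, at least when no single treatment has much influence? Second, the sampling step draws from a set that can be exponentially large. Can the trade-off be attained efficiently?

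We answer both questions for the mappings that record whether a fraction $q$ of a unit's neighbors is treated. These include the majority mapping of Zhang and Wang's experiments and the any-treated-neighbor mapping of their appendix. With $C$ clusters, both answers change at the following degree.

| $d^*(q,C)$ | $0<q\le\frac15$ | $\frac15<q\le\frac14$ | $\frac14<q\le\frac13$ | $\frac13<q\le\frac12$ |
|---|---|---|---|---|
| $C=1$ | 6 | 5 | 4 | 4 |
| $C\ge2$ | 6 | 5 | 4 | 3 |

We make three contributions.

- **A statistical lower bound.** On some networks of maximum degree $d^*$, the guarantees of UCB-TSN cannot be improved, apart from logarithms, at any horizon up to $e^{cN}$. Observing $N$ units is then no better than observing one.
- **A matching threshold.** On every network of smaller degree, the factor $\sqrt N$ can be gained in polynomial time.
- **A computational lower bound.** At degree $d^*$, small constant error and small linear regret are each NP-hard to achieve. With one cluster, this holds with only two arms.

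Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the statistical lower bounds, Section 5 the algorithm, and Section 6 the computational lower bound. Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

Our results connect two lines of research: (i) experiments under interference and (ii) phase transitions in constraint systems.

In the first line, Simchi-Levi and Wang (2023) formalized the estimation–regret trade-off. Zhang and Wang (2024) brought it to networks, and Wang et al. (2025) extended it to adversarial outcomes. Both network results measure optimality in $M$ and $T$ only. Agarwal et al. (2024) and Wang et al. (2026) study regret under structured interference, and Kandiros et al. (2026) give offline minimax bounds. Computational barriers are known for optimizing over all assignments (Shahverdikondori et al., 2026) and for outcomes that follow a Markov random field (Bhattacharya and Sen, 2025). In our setting there are few arms to optimize over, and the dependence is created by the design.

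In the second line, Weitz (2006), Sly (2010) and Sly and Sun (2012) located the computational threshold of the hard-core model. Liu and Lu (2015) treated monotone formulas, and Song et al. (2019) treated hypergraph matchings. We use the Sly–Sun gadget, the counting algorithms of the last two papers, and vertex duplication as in the reduction of Song et al. Galanis et al. (2022) proved that Gibbs averages are hard to approximate, which is the closest precedent for Section 6.

Several other ideas are borrowed. Lemma 8 is a form of coupling independence (Chen and Zhang, 2023), proved with the square-root potential of Li et al. (2013). Near-codewords of expander codes (Sipser and Spielman, 1996) are known to form separated groups; see Anshu et al. (2023). Random bumps are a classical tool for integration lower bounds (Bakhvalov, 1959). To our knowledge, the statistical transition and the classification by $d^*$ are new.

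## 3 Framework

**Bandits on a network.** There are $N$ units on a known simple undirected graph with no isolated vertices. Unit $i$ has degree $d_i$. An assignment is a vector $A=(a_1,\dots,a_N)\in\{0,1\}^N$. Playing $A$ in round $t$ reveals $Y_i(A)+\eta_{i,t}$ for every $i$. Here $Y_i(A)\in[0,1]$, and the noises are i.i.d., centered and 1-sub-Gaussian.

**Additional notation.** We write $\bar Y=\frac1N\sum_iY_i$, and $\operatorname{dist}$ for Hamming distance.

### 3.1 Motivation: when should more units help?

If $\bar Y$ is arbitrary, a random assignment can make it fluctuate by a constant, however large $N$ is. We exclude this trivial obstruction.

**Condition 1 (bounded total spillover).** For a constant $L\ge1$ and all $A,A'$,
$$\sum_i|Y_i(A)-Y_i(A')|\le L\operatorname{dist}(A,A').$$

Let $\mathcal E_L$ be the resulting class of instances. It covers no interference, neighborhood interference of bounded degree, and weak global effects of order $1/N$ per pair of units. Lower bounds for $\mathcal E_L$ also hold for Zhang and Wang's unrestricted class.

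Under independent treatments, Condition 1 gives $\operatorname{Var}\bar Y=O(L^2/N)$. MAB-N, however, conditions the treatments on all $N$ exposures at once.

### 3.2 Setting: MAB-N with threshold exposures

Fix $q\in(0,\frac12]$. The fractional-threshold exposure (Ugander et al., 2013) of unit $i$ is
$$s_i(A)=\mathbf 1\Big\{\sum_{j\sim i}a_j<q\,d_i\Big\}.$$
The majority mapping is $q=\frac12$. If $qd_i\le1$ for all $i$, the exposure records whether any neighbor is treated. On bounded-degree networks, a threshold $q\in(\frac12,1]$ reduces to one just above $1-q$ by swapping both the treatment labels and the exposure labels.

The units are partitioned into $C$ clusters. The arm set $\mathcal U_{\mathcal E}$ consists of the attainable exposure vectors that are constant on each cluster. It contains $\mathbf 0$ and $\mathbf 1$, so $M=|\mathcal U_{\mathcal E}|$ satisfies $2\le M\le2^C$. Following Zhang and Wang, we assume that the horizon satisfies $T\ge M$.

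The *fiber* $\mathbb A_S$ of an arm $S$ is the set of assignments that produce $S$. Let $P_S$ be the uniform law on $\mathbb A_S$, and let $\mu(S)=\mathbb E_{P_S}\bar Y$.

In round $t$, the learner chooses $S_t$ and plays $A_t\sim P_{S_t}$. Our algorithm follows this rule exactly. Our lower bounds hold even if the learner may choose any $A_t\in\mathbb A_{S_t}$.

### 3.3 Goal: the trade-off as a function of $N$

Let $\Delta^{(S,S')}=\mu(S)-\mu(S')$. The regret and estimation error on an instance $\nu$ are
$$\mathcal R_\nu=\mathbb E\sum_{t\le T}\big(\max_S\mu(S)-\mu(S_t)\big),\qquad e_\nu=\max_{S,S'}\mathbb E\big|\hat\Delta^{(S,S')}-\Delta^{(S,S')}\big|.$$
For a given network, clustering and horizon, we study Zhang and Wang's criterion on our class:
$$V=\inf_{\text{learners}}\ \sup_{\nu\in\mathcal E_L}\sqrt{\mathcal R_\nu}\,e_\nu .$$

## 4 Pareto-optimality

Our main lower bound does not decay with $N$.

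**Theorem 1 (no gain at the critical degree).** There is an absolute constant $c>0$ with the following property. For every $q$ and $C$, there are arbitrarily large bipartite networks with maximum degree at most $d^*(q,C)$, with $C$ clusters and $M\ge\frac34\,2^C$ arms, on which every learner satisfies
$$\sup_{\nu\in\mathcal E_1}\mathcal R_\nu\ge\frac{c\sqrt{MT}}{C},\qquad \sup_{\nu\in\mathcal E_1}\sqrt{\mathcal R_\nu}\,e_\nu\ge\frac{c\sqrt M}{C^{3/2}}$$
for all $M\le T\le e^{cN}$. The hard instances are noiseless.

Here $C=O(\log M)$. Thus UCB-TSN's regret and trade-off guarantees are optimal on these networks up to logarithms, with $N$ taken into account.

**The challenge of the proof.** There are three difficulties.

(i) A large variance is not enough. The learner sees $A_t$, so if $P_S$ has only a few modes, it can learn the outcome at each and average them. We need exponentially many modes.

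(ii) Under Condition 1, modes can carry unrelated outcomes of constant size only if they are $\Omega(N)$ apart.

(iii) The law $P_S$ has no adjustable weights. The modes must come from exposure constraints alone, without exceeding degree $d^*$.

**The sketch of the proof.** At degree $d^*$, the exposure constraints support a constant-size subnetwork with two phases. By linking $k$ copies, we make their phases follow a prescribed low-temperature Ising model, using $O(k)$ units (Appendix A). We choose a model whose ground states form an expander code. Almost all of the fiber then splits into exponentially many light pieces at mutual distance $\Omega(N)$. We hide an independent bit in the outcome on each piece. A round reveals at most one bit, so the network behaves like a single unit with Bernoulli rewards (Appendix B).

Below the critical degree, the possible gain is limited as follows.

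**Proposition 2.** For every network of maximum degree at most 5 and every clustering, $V=\Omega(N^{-1/2})$.

## 5 Algorithm

We keep the two-stage structure of UCB-TSN, which also takes $\mathcal U_{\mathcal E}$ as input. The new ingredients are a concentration bound for $P_S$ and an exact sampler.

**Algorithm 1.** Input: $\mathcal U_{\mathcal E}$, a scale $\sigma$, and an integer $1\le n\le T/M$.

1. Play each arm $n$ times. Estimate each $\Delta^{(S,S')}$ by the difference of the average rewards.
2. For the remaining rounds, run a fresh copy of MOSS (Fact F4) on the network-average reward divided by $\sigma$.

Every $A_t$ is drawn from $P_{S_t}$ by the sampler of Appendix D.

**Theorem 3 (upper bounds).** Suppose the maximum degree is less than $d^*(q,C)$, and set $\sigma=242L/\sqrt N$. Algorithm 1 runs in expected time polynomial in $N$ and $T$. For all $\nu\in\mathcal E_L$,
$$e_\nu\le\sigma\sqrt{2/n},\qquad \mathcal R_\nu\le Mn+39\sigma\sqrt{MT}+M.$$

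For fixed $L$, every integer $n$ in $[\sqrt{T/(MN)},\,T/M]$ therefore gives $\sqrt{\mathcal R_\nu}\,e_\nu=O(\sqrt{M/N})$. Such an integer exists because $N\ge2$ and $T\ge M$.

On an arbitrary network, the same two inequalities hold with $\sigma^2=5/4$ and brute-force sampling. Taking $n=\lfloor\sqrt{T/M}\rfloor$ gives $V=O(\sqrt M)$. Together with Section 4, this yields the dichotomy.

**Corollary 4 (trade-off result).** Fix $q$, $C$, $L$ and a degree bound $d$.

- If $d<d^*(q,C)$, then $V=\Theta(N^{-1/2})$ on every network, for all $T\ge M$.
- If $d\ge d^*(q,C)$, then $V=\Theta(1)$ on some arbitrarily large networks, for all $M\le T\le e^{cN}$.

**Comparison with the baseline algorithm.** Below $d^*$, Theorem 3 improves UCB-TSN's error guarantee by a factor of order $\sqrt N$ at the same regret budget. It also allows budgets down to order $M+\sqrt{MT/N}$. Zhang and Wang obtain such gains when every fiber is a single point, whereas here the fibers may be exponentially large.

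## 6 Extension to computationally bounded learners

Theorem 1 uses weak long-range interference. For efficient learners, an obstruction appears at the same degree with no interference at all.

**Theorem 5.** Fix $q$ and $C$, and assume NP $\ne$ RP. There is $c>0$ with the following property. Consider bipartite networks with maximum degree at most $d^*(q,C)$ and $C$ clusters, and let $T$ be any fixed polynomial in $N$. Then no randomized polynomial-time learner guarantees either of the following on all instances:

(i) [ATE estimation] $e_\nu\le c$;

(ii) [Regret] $\mathcal R_\nu\le cT$.

This holds even if there is no noise, each $Y_i$ depends only on $a_i$, and the learner is given all the functions $Y_i$, the set $\mathcal U_{\mathcal E}$, and one assignment from every fiber.

Zhang and Wang point out that *finding* $\mathcal U_{\mathcal E}$ can be hard. Theorem 5 shows that hardness remains after that step is solved, because the arm values themselves are hard to compare. It applies to every efficient learner, including those that never sample from $P_S$. A learner with unlimited computation has zero regret and zero error on these instances.

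## 7 Conclusion and future work

For threshold exposures, one explicit degree determines both whether a large network is guaranteed to help and whether the trade-off can be reached efficiently. For the majority mapping, that degree is 4 with one cluster and 3 with more.

The lower bounds use specially constructed networks and have small constants, so they do not describe typical networks. They concern the default uniform sampling rule; another rule may avoid them, but it also changes the estimand. Three directions remain open: (i) thresholds for non-uniform rules and more than two treatments, (ii) the exact dependence on $M$ below $d^*$ when $C$ grows, and (iii) random and spatial networks.

# Supplementary Material

Appendix A constructs the networks. Appendices B–E prove Theorem 1, Proposition 2, Theorem 3 and Theorem 5. Appendix F states the cited results.

## A Embedding an Ising model in a fiber

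### A.1 From constraints to networks

We build a bipartite *core*. Its left units are *variables* and *anchors*, and all lie in cluster 1. Its right units are *checkers*.

The exposures on each side constrain only the treatments on the other side, so every fiber is a product. The constraints on the checkers' treatments can always be met, by treating all checkers or none. Hence, under $P_S$, the left treatments are uniform among those that give the checkers their prescribed exposures.

Since $q\le\frac12$, a checker of degree 1 or 2 has exposure 0 exactly when it has a treated neighbor. Each anchor has a private degree-1 checker in cluster 1. An anchor is therefore treated exactly when cluster 1 has exposure 0.

There are three types of construction. The *pattern* of an arm is its exposure on clusters 1 and 2 in Type I, and on cluster 1 otherwise.

| Type | $d^*$ | A variable is "on" if | Active pattern | Reference pattern |
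|---|---|---|---|---|
| I | 3 | treated | $(1,0)$ | $(1,1)$ |
| II | 4 or 5 | treated | $1$ | $0$ |
| III | 6 | untreated | $0$ | $1$ |

Under the active pattern, we can enforce two kinds of constraint.

- An *exclusion* says that at most one of a set of variables is on. In Types I and II, use a checker in cluster 1 adjacent to those variables, padded to degree $d^*$ with private anchors. This works because $\lceil qd^*\rceil=2$. In Type III, exclusions have two variables, and we use a degree-2 checker in cluster 1.
- A *cover*, used only in Type I, says that at least one of two variables is on. Use a degree-2 checker in cluster 2.

### A.2 Switches

A *switch* is a constraint system with a phase $x\in\{\pm1\}$ assigned to each solution, and two disjoint sets $W^+,W^-$ of $\ell$ variables, called *ports*. Every variable lies in between 1 and $d^*$ constraints, and every port lies in at most $d^*-1$. We require that, for a uniform solution and all $x,\omega$,
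$$e^{-1/100}\,\tfrac12Q_x(\omega)\le\mathbb P(\text{phase}=x,\ \text{ports}=\omega)\le e^{1/100}\,\tfrac12Q_x(\omega).\tag{1}$$
Under $Q_x$ the ports are independent. Those in $W^x$ are off with probability $u$, and those in $W^{-x}$ are off with probability $v$.

In each type there are constants $0\le v<u\le1$ for which switches exist for every $\ell$.

*Type I.* Arrange variables $z_1,\dots,z_{2\ell}$ in a cycle. Put an exclusion on each pair $(z_{2j-1},z_{2j})$ and a cover on each pair $(z_{2j},z_{2j+1})$. The exclusions allow at most $\ell$ variables to be on, and the covers require at least $\ell$. So every pair has exactly one variable on, and the only solutions are the two alternating ones. Let $W^+$ and $W^-$ be the odd and even positions, and let the phase be $x$ when $W^x$ is off. Then $u=1$ and $v=0$.

*Type II.* Take the graph of Fact F1 with $(D,\lambda)=(4,2)$, which is allowed since $2>27/16$. Replace each vertex by two variables, and each edge by an exclusion on the four variables at its ends. A solution is an independent set together with a choice of one copy of each of its vertices. A uniform solution thus gives the hard-core law with $\lambda=2$ and independent fair choices. The ports are the first copies of the terminals, so $u=1-\rho_1/2$ and $v=1-\rho_2/2$.

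*Type III.* Take Fact F1 with $(D,\lambda)=(6,1)$, which is allowed since $1>3125/4096$. Use one variable per vertex and one exclusion per edge. The ports are the terminals, so $u=1-\rho_1$ and $v=1-\rho_2$.

### A.3 The network

Let $\Gamma$ be a loopless multigraph on $k\ge C$ vertices, with $|\Gamma|$ edges, maximum degree at most 33, and edge signs $J_e\in\{\pm1\}$. Define the energy
$$U(x)=\#\{e=ij:\ x_ix_j\ne J_e\},\qquad x\in\{\pm1\}^k .$$
Let $U_*$ be its minimum and $g$ the number of minimizers. Given an integer $m$, build a network in three steps.

1. Place a switch with $\ell=33m$ at each vertex of $\Gamma$.
2. For each edge $e=ij$ and each $b\in\{\pm1\}$, add $m$ variables called *probes*. Each probe has one exclusion with an unused port of $W_i^b$ and another with an unused port of $W_j^{bJ_e}$.
3. Add $\lceil k/C\rceil$ isolated edges to each of the $C$ clusters. Call their endpoints *flags*.

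The network is bipartite and has maximum degree at most $d^*$. For fixed $m$, we have $2k\le N=O(k)$.

A flag is treated exactly when its cluster has exposure 0. Therefore
$$\text{distinct fibers are at distance at least }2k/C.\tag{2}$$

The active pattern is attainable, by setting all probes off. Constant patterns are also attainable. In Type I, the pattern $(0,1)$ is not: the covers' checkers force every $z_j$ off, while an exclusion's checker needs two treated neighbors. Each attainable pattern extends arbitrarily to the remaining clusters. Hence $M=\frac34\,2^C$ in Type I and $M=2^C$ otherwise, and at least $M/3$ arms are active.

For $A$ in an active fiber, let $x(A)$ be the vector of phases and $Z(A)$ the number of probes that are on. Their joint law is the same for all active arms. Put
$$\alpha_0=\frac{u^2}{1+u^2}+\frac{v^2}{1+v^2},\qquad \alpha=\alpha_0-\frac{2uv}{1+uv}=\frac{(u-v)^2(1-uv)}{(1+u^2)(1+v^2)(1+uv)}>0 .$$

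**Lemma 6.** For every $\varepsilon>0$ there is $m$, independent of $\Gamma$, $k$ and $C$, such that the following hold for every active arm $S$.

(a) With $P_S$-probability at least $1-e^{-k}$,
$$U(x(A))\le U_*+\varepsilon k\qquad\text{and}\qquad\big|Z/m-\alpha_0|\Gamma|+\alpha U_*\big|\le2\alpha\varepsilon k .$$

(b) Every phase vector has $P_S$-probability at most $e^{k/50}/g$.

*Proof.* The joint law of phases, ports and probes is proportional to the product of the $k$ probabilities in (1), times the indicator that the probes' exclusions hold. Let $\tilde P$ be the law obtained by replacing each probability by $\frac12Q_{x_i}(\omega_i)$. After normalization, the true law is at most $e^{k/50}\tilde P$ pointwise.

Fix $x$. Distinct probes use distinct ports, so the sum over ports and probes factorizes. Suppose a probe's two ports are both off with $Q$-probability $p$. Then it contributes a factor $1+p$, and it is on with probability $p/(1+p)$, independently of the other probes.

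If $x_ix_j=J_e$, the two groups of probes on $e$ have $p=u^2$ and $p=v^2$. Otherwise both groups have $p=uv$. Thus
$$\tilde P(x)\propto e^{-m\beta U(x)},\qquad\beta=\log\frac{(1+u^2)(1+v^2)}{(1+uv)^2}>0,$$
and $\tilde{\mathbb E}[Z\mid x]=m(\alpha_0|\Gamma|-\alpha U(x))$. In particular $\tilde P(x)\le1/g$, which proves (b).

There are at most $33mk$ probes. By a union bound over $x$ and Hoeffding's inequality, the event in (a) fails under $\tilde P$ with probability at most
$$2^ke^{-m\beta\varepsilon k}+2e^{-2m\alpha^2\varepsilon^2k/33}.$$
For large $m$, this is at most $e^{-2k}$ for all $k$. Multiplying by $e^{k/50}$ proves (a). ∎

## B Proof of Theorem 1

### B.1 An energy with many separated minima

**Lemma 7.** There is $\kappa>0$ such that, for every large $k$ divisible by 4, some signed multigraph $\Gamma$ as above has $g\ge2^{k/4}$ and the following property. For any $\varepsilon>0$, two vectors with energy at most $U_*+\varepsilon k$ are at distance either at most $28\varepsilon k$ or more than $\kappa k$.

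*Proof.* Take $n=k/2$ bits of degree 3 and $n/2$ checks of degree 6, and match their half-edges uniformly at random. For $s\le n/4$, the probability that some $s$ bits have fewer than $1.8s$ neighboring checks is at most
$$\binom ns\binom{n/2}{\lfloor1.8s\rfloor}\Big(\frac{3.6s}{n}\Big)^{3s}\le\big(77(s/n)^{1/5}\big)^s .$$
For small $\kappa$, the sum over $1\le s\le\kappa k$ is less than 1. Fix a matching for which none of these events occurs. Then any set $X$ of at most $\kappa k$ bits is joined by exactly one edge to at least $(2\cdot1.8-3)|X|=0.6|X|$ checks.

Give each check $c$ two extra spins $y_c,y'_c$, so that there are $k$ spins in all. Counting neighbors with multiplicity, consider
$$\frac14\sum_c\Big(\sum_{i\sim c}x_i-2y_c-4y'_c\Big)^2.\tag{3}$$
Each check contributes a nonnegative integer. Its contribution can be zero exactly when it sees an even number of $-1$'s, and then $(y_c,y'_c)$ is uniquely determined. So the zeros of (3) correspond to the solutions of $n/2$ homogeneous parity equations in $n$ bits. There are at least $2^{k/4}$ of them.

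For each check and each pair of distinct spins with coefficients $a,a'$ in it, add $|aa'|$ edges of sign $-\operatorname{sgn}(aa')$. Expanding the squares shows that (3) equals $U-U_*$. The absolute coefficients in a check sum to 12. Hence bits have degree at most 33, and the extra spins have degrees 20 and 32.

Now take two vectors of energy at most $U_*+\varepsilon k$, and let $X$ be the set of bits on which they differ. If $|X|>\kappa k$, we are done. Otherwise, note that at most $2\varepsilon k$ checks contribute a nonzero amount for either vector. These include every check joined to $X$ by exactly one edge, so $0.6|X|\le2\varepsilon k$. The extra spins can differ only at those $2\varepsilon k$ checks or at checks adjacent to $X$. The distance is therefore at most $|X|+2(2\varepsilon k+3|X|)\le28\varepsilon k$. ∎

### B.2 The hard instances

Let $r=28\varepsilon k$. Choose the constant $\varepsilon$ so small that $4r\le\kappa k$ and every ball of radius $2r$ in $\{\pm1\}^k$ has at most $e^{k/20}$ points. Apply Lemma 6 to the multigraph of Lemma 7. Throughout, $k$ is large and $M\le T\le e^{k/20}$. Since $N=O(k)$, this covers $T\le e^{cN}$.

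Among the vectors of energy at most $U_*+\varepsilon k$, choose a maximal family $x^{(1)},x^{(2)},\dots$ with pairwise distances above $\kappa k$. By Lemma 7, every such vector is within $r$ of a member of the family. On an active fiber, define
$$\psi_j(A)=\min\big\{1,\ \big(2-\operatorname{dist}(x(A),x^{(j)})/r\big)_+\big\}.$$
These functions have disjoint supports. They are $(1/r)$-Lipschitz, because different phases depend on disjoint sets of units. By Lemma 6,
$$w_j:=\mathbb E_{P_S}\psi_j\le e^{k/20+k/50}\,2^{-k/4}\le e^{-k/10},\qquad w:=\sum_jw_j\in[\tfrac12,1].\tag{4}$$

Consider any function $f$ from the union of the fibers to $[0,4]$ that, on each fiber $\mathbb A_S$, is either constant or equal to $\sum_j\xi_{S,j}\psi_j$ with bits $\xi_{S,j}\in\{0,1\}$. The latter sum equals $\max_j\xi_{S,j}\psi_j$, so it is $(1/r)$-Lipschitz. Set
$$h=\frac1N\min\Big\{r,\frac k{2C}\Big\}=\Omega(1/C).$$
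By (2), $hf$ is $(1/N)$-Lipschitz, and it takes values in $[0,1]$. Extend it to $\{0,1\}^N$ with the same Lipschitz constant and truncate to $[0,1]$. Giving every unit this outcome, with no noise, defines an instance in $\mathcal E_1$.

The observation in any round depends on at most one bit $\xi_{S,j}$. We include that bit in the transcript, together with the learner's own randomness.

Let $M'\ge M/3$ be the number of active arms and $n_S$ the number of plays of $S$. Fix one arm $S^\circ$ with the reference pattern, and set $f=0$ on all other inactive fibers. If the bits of an active arm are independent, (4) gives
$$\operatorname{Var}\Big(\sum_jw_j\xi_{S,j}\Big)\le e^{-k/10}.\tag{5}$$

### B.3 The regret bound

Let $\delta=\frac1{16}\sqrt{M'/T}$, and set $f=w(\frac12+\delta)$ on $\mathbb A_{S^\circ}$. Under the prior $\Pi_0$, all bits are independent and fair. Choose an active arm $S$ with $\mathbb E_0n_S\le T/M'$. The prior $\Pi_1$ differs only in that the bits of $S$ have mean $\frac12+2\delta$.

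Each play of $S$ reveals at most one new bit. The KL divergence between the two transcript laws is therefore at most $16\delta^2T/M'=\frac1{16}$, and their total variation distance is at most $\frac14$.

First compute regret with each $\mu(S')$ replaced by its prior mean. Under $\Pi_0$, playing $S$ costs $hw\delta$. Under $\Pi_1$, playing any other arm costs at least $hw\delta$. The two regrets thus sum to at least
$$\frac{hw\delta T}2\big[\mathbb P_0(n_S>T/2)+\mathbb P_1(n_S\le T/2)\big]\ge\frac38hw\delta T=\Omega(h\sqrt{MT}).$$
By (5), restoring the true means changes each Bayes regret by at most
$$2T\,\mathbb E\max_{S'}|\mu(S')-\mathbb E\mu(S')|\le2Th\sqrt{Me^{-k/10}}\le2e^{-k/40}h\sqrt{MT}.$$
For large $k$, some instance therefore has regret $\Omega(h\sqrt{MT})$.

### B.4 The product bound

Now set $f=2$ on $\mathbb A_{S^\circ}$. For each active $S$, independently draw $\theta_S$ uniformly from $[0,1]$, and then draw its bits i.i.d. Bernoulli$(\theta_S)$. Every resulting instance satisfies
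$$\mathcal R_\nu\ge h\sum_{S\text{ active}}\mathbb E_\nu n_S.\tag{6}$$

Define $\hat\theta_S=(2+\hat\Delta^{(S,S^\circ)}/h)/w$. Then
$$\hat\Delta^{(S,S^\circ)}-\Delta^{(S,S^\circ)}=hw(\hat\theta_S-\theta_S)+h\Big(w\theta_S-\sum_jw_j\xi_{S,j}\Big).$$

Suppose the transcript reveals $b\le n_S$ bits of $S$, of which $a$ equal one. The posterior density of $\theta_S$ is then $(b+1)\binom ba\theta^a(1-\theta)^{b-a}$. On $[0.01,0.99]$ this is $O(\sqrt{b+1})$, by the standard bound on binomial probabilities. Outside that interval, $\theta_S$ has prior mass $0.02$. Hence, for an absolute constant $c_1>0$,
$$\mathbb P\big(|\hat\theta_S-\theta_S|\le4c_1/\sqrt{n_S+1}\big)\le0.04 .$$
By (5) and Chebyshev's inequality, $|w\theta_S-\sum_jw_j\xi_{S,j}|$ exceeds $c_1/\sqrt{T+1}$ with probability at most $0.01$, for large $k$. Since $w\ge\frac12$, the event
$$F_S=\big\{|\hat\Delta^{(S,S^\circ)}-\Delta^{(S,S^\circ)}|<c_1h/\sqrt{n_S+1}\big\}$$
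has probability at most $\frac1{20}$ under the prior mixture.

Fix an instance $\nu$ for which the average of $\mathbb P_\nu(F_S)$ over active arms is at most $\frac1{20}$. At least half of these arms have $\mathbb P_\nu(F_S)\le\frac14$. By (6), one of them has
$$t:=\mathbb E_\nu n_S\le\frac{2\mathcal R_\nu}{hM'}.$$
By Markov's inequality, with probability at least $\frac12$ the event $F_S$ fails and $n_S+1\le4(t+1)$. Hence $e_\nu\ge c_1h/(4\sqrt{t+1})$.

If $t\ge\frac12$, then $t+1\le3t$, and so $\sqrt{\mathcal R_\nu}\,e_\nu=\Omega(h^{3/2}\sqrt M)$.

If $t<\frac12$, then $S$ is never played with probability at least $\frac12$. Form two new instances by setting $f=3$ or $f=4$ on $\mathbb A_S$, keeping $f$ on the other fibers. The transcript law on the event $\{n_S=0\}$ is unchanged. Both instances thus have regret at least $hT/2$. Their values of $\Delta^{(S,S^\circ)}$ differ by $h$, so one has error at least $h/4$. Since $T\ge M$, its product is again $\Omega(h^{3/2}\sqrt M)$.

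As $h=\Omega(1/C)$, Theorem 1 follows. ∎

## C Proof of Proposition 2

Take standard Gaussian noise and, for $\theta\in[0,1]$, let
$$Y_i(A)=\tfrac15\big[\theta s_i(A)+\tfrac12(1-s_i(A))\big].$$
One treatment affects at most five exposures, so this instance is in $\mathcal E_1$. We have $\Delta^{(\mathbf 1,\mathbf 0)}=(\theta-\frac12)/5$.

Let $\tau=\sum_{t,i}s_i(A_t)$. The KL divergence from parameter $\theta$ to $\theta'$ is $(\theta-\theta')^2\,\mathbb E_\theta\tau/50$. For $\theta\le\frac14$, the regret is at least $\mathbb E_\theta\tau/(20N)$. Put $\tau_0=\inf_{\theta\in[0,1/4]}\mathbb E_\theta\tau$.

If $\tau_0\ge\frac12$, choose $\theta,\theta'\in[0,\frac14]$ with $\mathbb E_\theta\tau\le2\tau_0$ and $|\theta-\theta'|=1/(12\sqrt{\tau_0})$. The total variation distance is below $\frac12$, so one of the two instances has error at least $1/(240\sqrt{\tau_0})$. Both have regret at least $\tau_0/(20N)$, which gives the claim.

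If $\tau_0<\frac12$, then for some $\theta$ only arm $\mathbf 0$ is played with probability at least $\frac12$. The transcript law on that event does not depend on $\theta$. For $\theta\in\{\frac34,1\}$, the regret is therefore at least $T/40$, and one of the two errors is at least $1/80$. ∎

## D Proof of Theorem 3

### D.1 The fibers below the critical degree

A *clause* on a nonempty set of Boolean variables says that they are not all on. A *triple* says that at most one of three variables is on. Call a system *admissible* if each variable lies either in at most three constraints, or in at most five constraints that are all clauses.

Deleting constraints preserves admissibility. So does conditioning on a feasible value of a variable, since a triple then becomes one 2-clause or two 1-clauses.

Below $d^*$, every fiber is the solution set of an admissible system. There are two cases.

- Suppose the degree is at most 5 and $qd_i\le1$ for all $i$. A unit with exposure 1 fixes its neighbors as untreated, and we delete those variables. With "on" meaning untreated, a unit with exposure 0 gives a clause.
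- Otherwise the maximum degree is 3, $q>\frac13$ and $C=1$. Let "on" mean treated for arm $\mathbf 1$ and untreated for arm $\mathbf 0$. Units of degree 3 give triples, and the other units give clauses of size at most 2. Each variable receives one constraint per neighbor.

### D.2 Concentration

For two laws on assignments, let $W(P,P')=\sup_\phi|\mathbb E_P\phi-\mathbb E_{P'}\phi|$, where $\phi$ ranges over 1-Lipschitz functions.

Take a uniform solution of an admissible system, and let $z$ be a variable that is on with probability $p>0$. Turning $z$ off preserves all constraints, so $p\le\frac12$. Let $D_z$ be the $W$-distance between the laws conditioned on $z$ on and on $z$ off.

**Lemma 8.** $D_z\le481$.

*Proof.* Define the *weight* of a variable as its number of clauses plus twice its number of triples. The weight is at most 6, and at most 4 once any one of the variable's constraints is deleted. We prove the lemma together with the claim
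$$D_z\le80/\sqrt p\quad\text{whenever $z$ has weight at most 4},\tag{7}$$
by induction on the number of variables.

Let $c_1,\dots,c_s$ be the constraints containing $z$. Let $\Phi_i$ be the system on the other variables in which $z$ is read as on in $c_1,\dots,c_i$ and as off in the rest. These systems are admissible, and their solution sets decrease with $i$. Let $P_i$ be the uniform law for $\Phi_i$, and let $\pi_i$ be the $P_{i-1}$-probability of violating $\Phi_i$. Then
$$\frac p{1-p}=\prod_i(1-\pi_i),\qquad D_z\le1+\sum_iW(P_{i-1},P_i).$$
A term with $\pi_i=0$ vanishes, so assume $\pi_i>0$.

*Case 1: $c_i$ is a clause on $z,z_1,\dots,z_b$.* This clause is absent from $\Phi_{i-1}$, so each $z_j$ has weight at most 4 there. Starting from $P_{i-1}$, condition $z_1,\dots,z_b$ to be on, one at a time. Let $p_j$ be the successive conditional probabilities and $P'$ the final law. Then $\pi_i=\prod_jp_j$.

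By induction, step $j$ moves the law by at most $80(1-p_j)/\sqrt{p_j}$. Now $(1-p)/\sqrt p=2\sinh(\frac12\log\frac1p)$, and $\sinh$ is superadditive on $[0,\infty)$. Hence $W(P_{i-1},P')\le80(1-\pi_i)/\sqrt{\pi_i}$. Since $P_{i-1}=(1-\pi_i)P_i+\pi_iP'$,
$$W(P_{i-1},P_i)=\frac{\pi_i}{1-\pi_i}W(P_{i-1},P')\le80\sqrt{\pi_i}.$$

*Case 2: $c_i$ is a triple on $z,z_1,z_2$.* Under $P_{i-1}$, let $\lambda_j$ be the probability that $z_j$ is on divided by the probability that both are off. Put $\Lambda=\lambda_1+\lambda_2$, so that $1-\pi_i=1/(1+\Lambda)$.

Delete from $\Phi_{i-1}$ the 2-clause left by $c_i$, and condition $z_{3-j}$ to be off. In this system, $z_j$ has weight at most 4 and odds $\lambda_j$ of being on. Its two conditional laws are $P_{i-1}(\cdot\mid z_j\text{ on})$ and $P_i$. Induction and Cauchy–Schwarz give
$$W(P_{i-1},P_i)\le\frac{80}{1+\Lambda}\sum_{j=1}^2\sqrt{\lambda_j(1+\lambda_j)}\le\frac{80\sqrt{\Lambda(2+\Lambda)}}{1+\Lambda}=80\sqrt{1-(1-\pi_i)^2}.$$
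Write $1-\pi_i=(1-y)^2$. Since $1-(1-y)^4\le4y$, the last expression is at most $2\cdot80\sqrt y$. So a triple contributes no more than two clauses.

Combining the cases, there are numbers $y_l\in[0,1)$, one per unit of weight of $z$, with
$$\frac p{1-p}=\prod_l(1-y_l),\qquad D_z\le1+80\sum_l\sqrt{y_l}.$$
This gives $D_z\le481$.

If the weight is at most 4, pad the list to four numbers with zeros. Let $y$ be their mean and $t=(1-y)^4$. Then $p\le t/(1+t)$ and $\sum_l\sqrt{y_l}\le4\sqrt y$. The function $(16y-1)(1-y)^4$ has maximum $243/256$ on $[0,1]$, at $y=\frac14$. Therefore
$$p\Big(\sum_l\sqrt{y_l}\Big)^2\le\frac{16yt}{1+t}\le\frac{t+243/256}{1+t}\le\frac{499}{512}.$$
Thus $\sqrt p\,D_z\le1+80\sqrt{499/512}<80$, which proves (7). ∎

Reveal the coordinates of $A\sim P_S$ one at a time. By Lemma 8 and Condition 1, each increment of the Doob martingale of $\bar Y(A)$ lies, given the past, in an interval of length $481L/N$. By Hoeffding's lemma, the network-average reward is sub-Gaussian with variance proxy at most
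$$\frac{(481L)^2}{4N}+\frac1N\le\sigma^2 .$$
The first stage therefore has error at most $\sigma\sqrt{2/n}$ and regret at most $Mn$. Fact F4 bounds the regret of the second stage by $39\sigma\sqrt{MT}+M$.

### D.3 Exact sampling

After forced variables are deleted, the two kinds of system in D.1 are covered by Fact F2, as are all their conditionings. We apply the rejection method of Jerrum et al. (1986).

Sample the variables in order, using counts with relative error $1/(10N)$. This gives an assignment $A$ together with its proposal probability $\hat P(A)$, and $\hat P(A)|\mathbb A_S|\in[\frac12,2]$ throughout the fiber. Also compute once an estimate $\hat n$ within a factor 2 of $|\mathbb A_S|$.

Accept $A$ with probability $1/(4\hat n\hat P(A))\in[\frac1{16},1]$, and otherwise repeat. The output is exactly uniform, and the expected number of trials is at most 16. ∎

## E Proof of Theorem 5

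Take an instance $(\Gamma,t)$ of Fact F3, with $k$ large. Give every edge the sign $-1$, so that $U_*$ is the minimum number of uncut edges. Build the network of Lemma 6 with $\varepsilon=\gamma/12$.

The switch is a fixed finite object, so the construction takes polynomial time. Appendix A.3 lists the arms. An assignment in each fiber is obtained from a fixed solution of the switch with all probes off, or by treating all or none of the core.

**The probes encode the cut.** There are $B=3mk$ probes. Under an active arm, Lemma 6(a) gives
$$\big|\mathbb EZ/m-\alpha_0|\Gamma|+\alpha U_*\big|\le\alpha\gamma k/4 .$$
Using fixed rational approximations of the constants, compute a rational number $z_0$ within $m\alpha\gamma k/8$ of $m(\alpha_0|\Gamma|-\alpha(t+\gamma k/2))$. Then:

- if $U_*\le t$, we have $\mathbb EZ-z_0\ge m\alpha\gamma k/8$;
- if $U_*\ge t+\gamma k$, we have $\mathbb EZ-z_0\le-m\alpha\gamma k/8$.

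We may assume $z_0\in[0,B]$, since otherwise the answer is already known.

Under the reference pattern, each probe is on with a known probability $\zeta$.

- In Type I, all ports and anchors are off, so the probes are unconstrained and $\zeta=\frac12$.
- In Type II, each checker adjacent to a probe has at least two treated anchors. It is satisfied regardless of the probe, so $\zeta=\frac12$.
- In Type III, every probe is forced to be untreated, so $\zeta=1$.

**The outcomes.** Let $b=1/(3mC)$. A probe has outcome $b$ when it is on and 0 otherwise. A flag's own treatment reveals its cluster's exposure. So, for each exposure, the flags of a cluster can contribute any prescribed total in $[0,2k/C]=[0,2bB]$, without interference.

In the cluster where the active and reference patterns differ, let the flags contribute $b\zeta B$ under the active exposure and $bz_0$ under the reference exposure. In Type I, also let the flags of cluster 1 contribute $2bB$ under exposure 1 and nothing under exposure 0. All other outcomes are zero.

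For any active arm $S$ and reference arm $S^\circ$,
$$\Delta^{(S,S^\circ)}=b(\mathbb EZ-z_0)/N .$$
In Type I, the remaining pattern $(0,0)$ is worse than the active pattern by at least $bB/N$. Since $N=O(k)$, there is a constant $\gamma_0>0$ such that every arm with a suboptimal pattern has gap at least $\gamma_0$. The optimal pattern is the active one if $U_*\le t$, and the reference one if $U_*\ge t+\gamma k$.

**The reduction.** The environment can be simulated in polynomial time. If $e_\nu\le\gamma_0/4$, the sign of $\hat\Delta^{(S,S^\circ)}$ decides the instance with probability at least $\frac34$. If $\mathcal R_\nu\le\gamma_0T/4$, so does the pattern played in a uniformly random round. Either guarantee gives NP $\subseteq$ BPP, and hence NP = RP. Take $c=\gamma_0/4$. ∎

## F Auxiliary results

**Fact F1** (Sly and Sun, 2012, Proposition 4.2; see Cai et al., 2016, Section 3, for this formulation). Let $D\ge3$ and $\lambda>(D-1)^{D-1}/(D-2)^D$. There are $0<\rho_1<\rho_2<1$ such that, for every $\ell$ and $\delta>0$, there exist:

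- a graph with all degrees in $[1,D]$;
- disjoint sets $W^+,W^-$ of $\ell$ *terminals*, each of degree at most $D-1$;
- a phase in $\{\pm1\}$ for each independent set.

They have the following property. Draw an independent set $I$ with probability proportional to $\lambda^{|I|}$, the hard-core law. The joint probability of phase $x$ and any terminal pattern is within a factor $e^{\pm\delta}$ of half the probability of that pattern under independent occupation, with probability $\rho_1$ on $W^x$ and $\rho_2$ on $W^{-x}$.

**Fact F2.** Solutions can be counted deterministically to relative error $\delta$, in time polynomial in the input size and $1/\delta$, for both of the following classes.

- Systems of clauses in which each variable occurs at most five times (Liu and Lu, 2015).
- Systems of at-most-one constraints of size at most three in which each variable occurs at most three times (Song et al., 2019, Theorem 1.2, with $d=k=2$ and $\lambda=1<\lambda_c=2$).

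**Fact F3** (Berman and Karpinski, 1999). There is $\gamma>0$ for which the following is NP-hard. Given a loopless cubic multigraph $\Gamma$ on $k$ vertices and $0\le t\le|\Gamma|$, distinguish the case where some bipartition leaves at most $t$ edges uncut from the case where every bipartition leaves at least $t+\gamma k$ uncut.

**Fact F4** (Lattimore and Szepesvári, 2020, Theorem 9.1). On an $M$-armed bandit with 1-sub-Gaussian rewards and horizon $T$, the MOSS algorithm of Audibert and Bubeck has regret at most $39\sqrt{MT}$ plus the sum of the arms' gaps.
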